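# Spurious Minimizers of Polynomial Chaos for Uniquely Solvable Semilinear Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic equation with random coefficients can be solved by minimizing its expected energy over a polynomial chaos space with stochastic gradient descent. Convergence is known when the energy is strongly convex. We show that convexity cannot be replaced by unique solvability, even together with a global Polyak–Łojasiewicz inequality for every realization. We construct equations in one space dimension, with one random variable, that have both properties and lie arbitrarily close to the convexity threshold, but whose discrete energies have local minimizers with a fixed excess energy. For Legendre chaos, one equation has such minimizers for every sufficiently large degree and every sufficiently fine mesh. For Hermite chaos, one equation has them for infinitely many degrees, on meshes that are fine depending on the degree. When started in a suitable open set with small square-summable learning rates, stochastic gradient descent remains trapped forever with probability close to one.

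## 1. Introduction

Elliptic equations with random coefficients arise whenever a medium is known only statistically. Their solutions are often approximated by polynomial chaos (PC) expansions, that is, by polynomials in the underlying random variables $Y$. Wang and Knap [14] proposed to compute the PC coefficients for
$$-\nabla\cdot(\kappa(x,Y)\nabla u)+f(x,u,Y)=0$$
by minimizing the expected energy with stochastic gradient descent (SGD). Their $O(1/n)$ rate rests on strong convexity, which they derive from a lower bound on $\partial_uf$. Their semilinear experiments, however, use the nonmonotone term $\sin u$. It is natural to ask whether well-posedness can take the place of convexity, at least for large polynomial degrees.

For discretization in space alone there is reason to expect this. Spurious discrete solutions are classical [10], but if $f$ is bounded and the true solution is unique, compactness forces all Galerkin solutions to approach it as the mesh is refined. No such compactness is available in the random variable.

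Earlier work on the question falls into two groups. The first proves convergence under structural conditions: strong convexity [8, 14], a separation (one-point monotonicity) condition [3], or a Polyak–Łojasiewicz (PL) inequality for the gradient projected onto the trial space [6]. The second studies the PC Galerkin equations themselves. Pulch and Augustin [11] study the loss of stability of equilibria under projection. Closest to our subject, Gonnella, Khamlich, Pichi and Rozza [5] observe Galerkin solutions that oscillate between coexisting branches of a bifurcation problem. Venier, Gonnella, Pichi and Rozza [13] prove consistency and convergence for the solutions that approximate a branch. The oscillations in [5] come from nonuniqueness in the original equation. To our knowledge, no uniquely solvable equation was known to have spurious local minimizers that persist as the degree grows.

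In this work we construct such equations on $D=(0,\pi)$, with one random variable. On this domain the energy is convex if $\partial_uf\ge-\kappa_{\min}$, and SGD has the rate $O(1/n)$ if the inequality is uniformly strict. For every $\varepsilon>0$, our examples satisfy $\partial_uf\ge-(1+\varepsilon)\kappa_{\min}$. Each realization has exactly one solution and obeys a global PL inequality, so gradient descent on it converges linearly from every starting point [7]. Nevertheless, the following hold.

1. For uniform $Y$, the discrete energy has local minimizers with a fixed excess energy for **all** large degrees and all fine meshes (Theorem 4.1). The data are smooth, and the exact solution belongs to every trial space.
2. For Gaussian $Y$, the same happens for infinitely many degrees, on meshes that are fine depending on the degree (Theorem 4.2). Here the data have to depend on $Y$ (Proposition 4.1).
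3. SGD with small square-summable learning rates, started in a suitable open set, keeps this excess energy forever with probability close to one (Theorem 5.1).

Thus the convexity threshold is the exact limit for a global convergence theorem based on a lower bound for $\partial_uf$, even among well-posed problems.

The mechanism is as follows. The energy has a curved valley leading to its only critical point. A constant can follow the bends of the valley. A polynomial that oscillates at nearly its highest frequency cannot, and its turning points become pinned. We use several known ideas: the valley is of Rosenbrock type [12], it is placed in the equation by a Lyapunov–Schmidt reduction, and pinning by fine structure is familiar from wiggly energies [1].

Section 2 sets up the model problem. Section 3 constructs the nonlinear term and a periodic pattern. Section 4 turns the pattern into local minimizers for Legendre and Hermite chaos, and Section 5 treats SGD.

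## 2. Model problem

Let $D=(0,\pi)$ and $V=H_0^1(D)$, with $\|u\|^2=\int_D|u'|^2dx$. Then $\int_Du^2dx\le\|u\|^2$. Let $Y$ be uniform on $[-1,1]$ or standard normal, with density $\rho$. We consider
$$-(\kappa(x,Y)u')'+f(x,u,Y)=0\ \text{ in }D,\qquad u=0\ \text{ on }\partial D. \tag{2.1}$$
With $\partial_uF=f$, the energies are
$$e_y(u)=\int_D\tfrac12\kappa(x,y)|u'|^2+F(x,u,y)\,dx,\qquad E(u)=\mathbb E\{e_Y(u(Y))\}.$$
Gradients of $e_y$ are taken in $V$.

Let $S_p$ denote the polynomials in $y$ of degree at most $p$. Let $V_M\subset V$ be finite dimensional spaces with $\operatorname{dist}(v,V_M)\to0$ for every $v\in V$. We write $J$ for the restriction of $E$ to $V_M\otimes S_p$, and identify elements of this space with their coefficient vectors.

**Assumption 1.** The data are continuous, $0<\kappa_{\min}\le\kappa\le\kappa_{\max}$, and $f$ and $\partial_uf$ are bounded.

**Assumption 2.** There are $u^*(y)\in V$ and constants $c,C>0$ such that, for all $y$ and all $u\in V$,
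$$c\|u-u^*(y)\|^2\le e_y(u)-e_y(u^*(y))\le C\|\nabla e_y(u)\|^2 .$$

The second inequality is the PL inequality. Assumption 2 implies that $u^*(y)$ is the only solution of (2.1).

Put $\delta=\inf\partial_uf$. Assumption 2 of [14] requires both a bounded $f$ and $\delta>0$, which are incompatible. We keep boundedness and allow $\delta\le0$. The argument of [14] then gives the following standard result.

**Proposition 2.1.** *Under Assumption 1, $J$ is convex if $\delta\ge-\kappa_{\min}$. If $\delta>-\kappa_{\min}$, then SGD with learning rate $\beta/(\gamma+n)$ satisfies $\mathbb E J(c_n)-\min J=O(1/n)$ from every starting point, provided $\beta$ and then $\gamma$ are large enough.*

*Proof.* The Hessian of $e_y$ is bounded and is at least $(\kappa_{\min}+\delta)I$. Hence $\nabla J$ is Lipschitz and $J$ is convex, strongly so in the second case. Polynomials in $Y$ have fourth moments. The second moment of the sampled gradient at $c$ is therefore at most $C(1+|c|^2)$, which by strong convexity is at most $M_1|\nabla J(c)|^2+M_2$. These are the hypotheses of [2, Theorem 4.7], which gives the rate. ∎

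The obstruction that we construct is the following.

**Definition.** Let $\mathcal U$ be a closed subspace of $L^2_\rho(V)$. A *trap of height* $\Delta>0$ in $\mathcal U$ is a nonempty, bounded, relatively open set $O\subset\mathcal U$ such that
$$\inf_{\mathcal U}E+\Delta\le\inf_OE<\inf_{\partial O}E .$$

In finite dimensions a trap contains a local minimizer whose excess energy is at least $\Delta$. A convex energy has no traps.

## 3. A nonconvex energy with a single critical point

The construction uses small parameters $\mu,h,\sigma$ and large parameters $\Lambda,M$. They are chosen in this order, each depending on the earlier ones. In this section and in Section 4.1, $o(1)$ denotes a quantity that these choices make arbitrarily small for fixed $\mu$, uniformly in $p$.

### 3.1. The nonlinear term

We first need $w\in C_c^\infty(\mathbb R)$ such that
$$\Phi(\xi)=\frac1{2\pi}\int_{\mathbb R}w(\xi-\tau^2/2)^2\,d\tau\quad\text{satisfies}\quad\Phi'(0)=0,\quad\Phi''(0)>0. \tag{3.1}$$
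Let $w_1\in C_c^\infty(\mathbb R)$ vanish for $q\le-1$ and equal $e^{-1/(q+1)}$ for $-1<q\le0$. Its square is nondecreasing and convex on $(-\infty,0]$, so the associated function $\Phi_1$ has $\Phi_1'(0)>0$ and $\Phi_1''(0)\ge0$.

Let $w_2\ne0$ be smooth and supported in $(-3,-2)$. Near zero, $\Phi_2(\xi)$ is a positive multiple of $\int w_2(q)^2(\xi-q)^{-1/2}dq$, so $\Phi_2'(0)<0<\Phi_2''(0)$. The supports are disjoint, so $w=w_1+Kw_2$ satisfies (3.1) for a suitable $K$.

Define
$$g(s)=h^{1/2}\operatorname{sign}(s)\,w\Big(\frac{|s|-1}{h^2}\Big),\qquad G(s)=\int_0^sg,\qquad W(s)=\frac{\mu s^2+g(s)^2}2 .$$
For small $h$, the function $g$ is smooth and vanishes near zero.

Let $\varphi(x)=\sin x$ and $Z=\{z\in V:\int z\varphi=0\}$. We give $Z$ the equivalent Hilbert norm $|z|^2=\int(|z'|^2-z^2)$, and identify $u=s\varphi+\sigma z$ with the pair $(s,z)$. Choose $\alpha_1,\alpha_2\in C_c^\infty(D)$ such that $\int\alpha_1=0$, the functional $\ell(z)=\int\alpha_1z/\varphi$ has norm one on $Z$, $\alpha_2\ge0$, and $\int\alpha_2=1$. Set
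$$Q(s,z)=\sigma^{-2}\int_D\tfrac12(|u'|^2-u^2)+\sigma\alpha_1G(u/\varphi)+\sigma^2\alpha_2W(u/\varphi)\,dx .$$
Since $\int\alpha_1=0$,
$$Q(s,z)=\tfrac12|z|^2+\int_D\alpha_1\frac z\varphi\int_0^1g\Big(s+\tau\sigma\frac z\varphi\Big)d\tau\,dx+\int_D\alpha_2W\Big(s+\sigma\frac z\varphi\Big)dx. \tag{3.2}$$
As $\sigma\to0$, this converges with all derivatives, uniformly on bounded sets, to
$$Q_0(s,z)=\tfrac12|z|^2+g(s)\ell(z)+W(s)=\tfrac12\mu s^2+\tfrac12|z+g(s)z_*|^2,$$
where $z_*\in Z$ represents $\ell$. This is the curved valley.

The energy $\sigma^2Q$ belongs to the nonlinear term $-\alpha_0(x)u+f_1(x,u)$, where
$$\alpha_0=1-\frac{\sigma^2\mu\alpha_2}{\varphi^2},\qquad f_1=\frac{\sigma\alpha_1}{\varphi}g(u/\varphi)+\frac{\sigma^2\alpha_2}{\varphi}(gg')(u/\varphi).$$
To make it bounded, take an even $\chi\in C_c^\infty(\mathbb R)$ that equals one on $[-1,1]$ and is nonincreasing on $[0,\infty)$. Put
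$$f_0(x,u)=-\alpha_0(x)\,u\,\chi(u/\Lambda)+f_1(x,u),\qquad N(u)=\int_D\int_0^{u(x)}f_0(x,v)\,dv\,dx,$$
and $e(u)=\frac12\|u\|^2+N(u)$. Then $e=\sigma^2Q$ whenever $\|u\|_\infty\le\Lambda$. The function $f_0$ is smooth, odd in $u$ and compactly supported. Hence $N$ is even, and $N$ and all its derivatives are bounded on $V$.

**Lemma 3.1.** *We have $\partial_uf_0\ge-1-o(1)$ everywhere, and $\partial_uf_0\le0$ for $|u|\le\Lambda$. There are constants $c,C>0$, depending on the parameters, such that*
$$c\|u\|^2\le e(u)\le C\|\nabla e(u)\|^2\qquad(u\in V).$$

*Proof.* The bounds on $\partial_uf_0$ follow from $\alpha_0=1-O(\sigma^2)\le1$, $\partial_uf_1=O(\sigma)$ and $\partial_u(u\chi(u/\Lambda))\le1$.

We next show that $|s|+|z|\le C|\nabla Q|$. This holds for $Q_0$, because
$$\nabla_zQ_0=z+g(s)z_*,\qquad\partial_sQ_0=\mu s+g'(s)\ell(\nabla_zQ_0),\qquad|g(s)|\le C|s| .$$
Differentiation of $Q$ gives, with $C$ independent of $\sigma$,
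$$|z|\le|\nabla Q|+C+C\sigma(|s|+|z|),\qquad\mu|s|\le|\nabla Q|+C+C|z| .$$
For small $\sigma$ this proves the claim outside a fixed ball. Inside the ball it follows from $C^2$ convergence and $\nabla Q(0)=\nabla Q_0(0)=0$.

The quadratic form
$$\int_D(|u'|^2-\alpha_0u^2)=\sigma^2|z|^2+\sigma^2\mu\int_D\alpha_2(s+\sigma z/\varphi)^2$$
is coercive. Hence $\langle\nabla e(u),u\rangle\ge c\|u\|^2-C$, with constants independent of $\Lambda$. So $\|\nabla e(u)\|\ge c\|u\|/2$ outside a ball independent of $\Lambda$. For large $\Lambda$ we have $e=\sigma^2Q$ on a larger ball. Therefore $\|\nabla e(u)\|\ge c\|u\|$ everywhere, with a new $c>0$.

The energy $e$ is coercive and weakly lower semicontinuous, so it attains its minimum at its only critical point, $0$. If $L$ is the Lipschitz constant of $\nabla e$, it follows that
$$\frac1{2L}\|\nabla e(u)\|^2\le e(u)\le\frac L2\|u\|^2 .$$
Both inequalities follow. ∎

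### 3.2. A periodic pattern

Write $\operatorname{av}$ for the mean over $t\in[0,2\pi]$. For an even periodic function $R$, put $R_k=\operatorname{av}(R\cos kt)$, so that $R=R_0+2\sum_{k\ge1}R_k\cos kt$. From here to the end of Section 4.1, the constants $c,C$ are independent of all parameters and of $p$.

**Lemma 3.2.** *Let $U=V$ or $U=V_M$. The function $b\mapsto\operatorname{av}Q(b\cos t)$ has a nondegenerate local minimizer $b=(1+h^2\xi_b,h\zeta_b)$ in $U$, with $|\xi_b|+|\zeta_b|\le C\mu$. For $X=(\xi,\zeta)\in\mathbb R\times(Z\cap U)$ put*
$$BX=h^2\xi b+(0,h\zeta),\qquad\mathcal E(t,X)=h^{-2}Q(b\cos t+BX).$$
*Let $R(t)$ and $H(t)$ be the gradient and Hessian of $\mathcal E(t,\cdot)$ at $X=0$. Then:*

*(a) $R_k=0$ unless $k\ge3$ is odd, and $\sum_{k\ge3}k^{-2}|R_k|+\int_0^1t|R(t)|\,dt\le C\mu$.*

*(b) $H_k=0$ for odd $k$. We have $H_0-H_2=0\oplus A$ with $A=I+o(1)$, and $H_2=(\lambda_\mu\oplus0)+o(1)$ with $\lambda_\mu\ge c$. Moreover,*
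$$\sum_{k=4,6,\dots}k^{-2}\|H_k-H_2\|+\int_0^1t\,\|H(t)-(H_0-H_2)\|\,dt=o(1).$$

*(c) $\int_0^{2\pi}\sup_{|X|\le1}\|D_X^3\mathcal E(t,X)\|\,dt\le C$.*

*(d) $Q(b\cos t+BX)=\frac12\mu\cos^2t+o(1)$, uniformly in $t$ and $|X|\le1$.*

*Proof.* We first take $Q_0$ in place of $Q$, and $U=V$. For $b=(1+h^2\xi,h\zeta)$, as $h\to0$,
$$h^{-2}\operatorname{av}Q_0(b\cos t)-\frac\mu{4h^2}\longrightarrow\frac\mu2\xi+\Phi(\xi)+\frac14|\zeta|^2$$
in $C^2$ on bounded sets. Indeed, with $s=(1+h^2\xi)\cos t$, the value $g(s)$ vanishes unless $t=j\pi+h\tau$ with $\tau$ bounded. In these layers $(|s|-1)/h^2\to\xi-\tau^2/2$. Thus the term $g^2/2$ produces $\Phi$, and the term $g\ell$ contributes $O(h^{1/2})$.

By (3.1), the limit has a nondegenerate local minimizer $(\xi_\mu,0)$ with $\xi_\mu=O(\mu)$ and $\Phi'(\xi_\mu)=-\mu/2$. This gives $b$, with $(\xi_b,\zeta_b)\to(\xi_\mu,0)$. Set $\lambda_\mu=\Phi''(\xi_\mu)$.

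Now put
$$s=(1+h^2\xi_b)(\cos t+h^2\xi),\qquad\tilde\zeta=(\cos t+h^2\xi)\zeta_b+\zeta,\qquad q=(|s|-1)/h^2 .$$
Then
$$\mathcal E(t,X)=\frac{\mu s^2}{2h^2}+\frac12|\tilde\zeta|^2+\frac{w(q)^2}{2h}+\operatorname{sign}(s)\frac{w(q)\,\ell(\tilde\zeta)}{h^{1/2}} .$$
This gives (d). The first two terms contribute $(\mu\cos t,0)+o(1)$ to $R$ and $(0\oplus I)+o(1)$ to $H$, uniformly in $t$. They contribute nothing to the third derivative.

For $|X|\le1$, the last two terms are supported where $\operatorname{dist}(t,\pi\mathbb Z)\le Ch$. Their $X$-derivatives up to order three are $O(h^{-1})$ and $O(h^{-1/2})$, respectively. This proves (c). The integral of these two terms over the layer at $j\pi$ converges, with its derivatives, to $\pi\Phi(\xi_\mu+(-1)^j\xi)$.

It follows that $R_k$ and $H_k$ are bounded uniformly in $k$ and $h$, and that
$$R_k\to(-\mu/2,0)\quad(k\ge3\text{ odd}),\qquad H_0\to\lambda_\mu\oplus I,\qquad H_k\to\lambda_\mu\oplus0\quad(k\ge2\text{ even}).$$
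The estimates for the series follow by dominated convergence. The layers contribute only $O(h)$ to the two integrals weighted by $t$.

For fixed $h$, the nondegenerate minimizer persists when $Q_0$ is replaced by $Q$, and again when $V$ is replaced by $V_M$. It converges as $\sigma\to0$ and as $M\to\infty$. All the estimates therefore persist.

It remains to check the exact identities. Evenness of $Q$ makes $R$ antiperiodic and $H$ periodic with period $\pi$. Criticality of $b$ gives $R_1=0$. Finally, $H_0-H_2=2\operatorname{av}(H\sin^2t)$, and integration by parts gives, as functionals on $U$,
$$\operatorname{av}\big(\sin^2t\;D^2Q(b\cos t)b\big)=\operatorname{av}\big(\cos t\;DQ(b\cos t)\big)=0 .$$
So the symmetric operator $H_0-H_2$ annihilates $(1,0)$, and has the form $0\oplus A$. ∎

## 4. Spurious minimizers of polynomial chaos

### 4.1. Legendre chaos

Write $y=\cos\theta$ and $T_n(y)=\cos n\theta$. The polynomial $bT_p(y)=b\cos p\theta$ realizes the pattern of Lemma 3.2. We shall correct it near $y=\pm1$.

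For $0\le j\le p$, let $\theta_j=j\pi/p$ and $d_j=1+\min(j,p-j)$. For $0<j<p$ we have $d_j\le p\sin\theta_j\le\pi d_j$. For a polynomial $X$ with values in a Hilbert space, define
$$X_j=X(\cos\theta_j),\qquad X_j^*=\max_{|\theta-\theta_j|\le\pi/(2p)}|X(\cos\theta)|,\qquad[X]^2=\sum_{j=0}^pd_j|X_j|^2 .$$
Supremum norms are taken over $[-1,1]$.

**Lemma 4.1.** *Let $X$ have degree at most $p$, where $p\ge5$. Let $\mathcal I\subset[-1,1]$ be an interval of length at least $2-p^{-2}$. Then*
$$\|X\|_\infty\le C[X],\qquad\sum_jd_j(X_j^*)^3\le C[X]^3,\qquad[X]^2\le Cp^2\int_{\mathcal I}|X|^2dy .$$

*Proof.* Trigonometric interpolation at $2p$ equidistant points has the kernel $\sin(p\theta)/(2p\tan(\theta/2))$. Hence
$$X_i^*\le C\sum_j\frac{|X_j|}{1+|i-j|},$$
and the first bound follows by Cauchy–Schwarz. Since $d_i\le d_j+|i-j|$, we also have
$$d_i^{1/3}X_i^*\le C\sum_j\frac{d_j^{1/3}|X_j|}{1+|i-j|}+C\sum_j\frac{|X_j|}{(1+|i-j|)^{2/3}} .$$
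Apply Young's inequality $\ell^2*\ell^{6/5}\subset\ell^3$ to both sums. In the first, the kernel lies in $\ell^{6/5}$. In the second, the kernel lies in $\ell^2$, and $\|(X_j)\|_{\ell^{6/5}}\le C[X]$ by Hölder's inequality and $\sum d_j^{-3/2}\le C$. This proves the second bound.

Expansion in Legendre polynomials gives
$$\|X\|_\infty^2\le\frac{(p+1)^2}2\int_{-1}^1|X|^2dy,\qquad\int_0^\pi|\partial_\theta X|^2\sin\theta\,d\theta\le p(p+1)\int_{-1}^1|X|^2dy .$$
The first inequality controls $X_0$ and $X_p$. It also shows that $\mathcal I$ carries at least a quarter of $\int_{-1}^1|X|^2$. For $0<j<p$ we use
$$|X_j|^2\le C\int_{|\theta-\theta_j|\le\pi/(2p)}\big(p|X|^2+p^{-1}|\partial_\theta X|^2\big)d\theta .$$
On this cell $d_j\le2p\sin\theta$. Multiplying by $d_j$ and summing gives the third bound. ∎

**Lemma 4.2.** *Put $L_n(q)=\int_{-1}^1qT_n\,dy$. If $q$ is a real polynomial of degree $d$ and $4(d+1)\le3n$, then $|L_n(q)|\le Cn^{-2}\|q\|_\infty$.*

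*Proof.* Let $v(\theta)=q(\cos\theta)\sin\theta$, so that $L_n(q)=\int_0^\pi v\cos n\theta\,d\theta$. We integrate by parts repeatedly. The remainder tends to zero by Bernstein's inequality, and so
$$|L_n(q)|\le\sum_{i\ge0}n^{-2i-2}\big(|v^{(2i+1)}(0)|+|v^{(2i+1)}(\pi)|\big).$$
At $0$ and $\pi$, the Leibniz term with an undifferentiated sine vanishes. By Bernstein's inequality, each boundary derivative is therefore at most
$$\big((d+1)^{2i+1}-d^{2i+1}\big)\|q\|_\infty\le(2i+1)(d+1)^{2i}\|q\|_\infty .$$
Summing the series proves the claim. ∎

We can now prove the first main result.

**Theorem 4.1.** *Let $Y$ be uniform on $[-1,1]$ and let $\varepsilon>0$. There is a smooth, compactly supported $f(x,u)$ with $\partial_uf\ge-1-\varepsilon$ such that problem (2.1), with $\kappa=1$, satisfies Assumptions 1 and 2 with $u^*=0$, and has the following property.*

*There are $\Delta>0$, $p_0$ and $M_0$ such that $V_M\otimes S_p$ contains a trap of height $\Delta$ for all $p\ge p_0$ and all $M\ge M_0$. For every $u$ in this trap, the coefficient $\frac2\pi\int_Du(x,Y)\sin x\,dx$ has variance at least $1/3$.*

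*Proof.* Take $f=f_0$. Lemma 3.1 gives the assumptions and the bound on $\partial_uf$. We apply Lemma 3.2 with $U=V_M$.

Let $\mathcal X$ be the space of polynomials $X=(\xi,\zeta)$ of degree at most $p$, with values in $\mathbb R\times(Z\cap V_M)$, such that $\xi(\pm1)=0$. For $\tau=(\tau_1,\tau_2)\in[\frac12,1]^2$, let
$$\mathcal I_\tau=[-\cos(\tau_2/p),\ \cos(\tau_1/p)],$$
and let $a_\tau$ be the increasing affine map from $[-1,1]$ onto $\mathcal I_\tau$. The length of $\mathcal I_\tau$ is at least $2-p^{-2}$. Define
$$u_{X,\tau}=(bT_p+BX)\circ a_\tau\in V_M\otimes S_p .$$
For $\|X\|_\infty\le1$ the cutoff at $\Lambda$ is inactive, and
$$J(u_{X,\tau})=\frac{\sigma^2h^2}{|\mathcal I_\tau|}\int_{\mathcal I_\tau}\mathcal E(p\theta,X(y))\,dy. \tag{4.1}$$

*Step 1: the linear term.* On $[-1,1]$ we have $R(p\theta)=2\sum_{k\ge3}R_kT_{kp}(y)$, so Lemma 4.2 applies to every term. On each of the two omitted intervals, let $t\le1$ be $p$ times the angular distance to the endpoint. There $|dy|\le p^{-2}t\,dt$. Lemma 3.2(a) and the symmetries of $R$ give
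$$p^2\Big|\int_{\mathcal I_\tau}\langle R(p\theta),X\rangle\,dy\Big|\le C\mu\|X\|_\infty\le C\mu[X].$$

*Step 2: the quadratic term.* For a polynomial $q$, Poisson summation applied to $q(\cos\theta)|\sin\theta|$ gives
$$\frac\pi p\sum_{j=1}^{p-1}q(\cos\theta_j)\sin\theta_j=L_0(q)+2\sum_{k=2,4,\dots}L_{kp}(q).$$
Take $q=\langle H_2X,X\rangle$ and compare with the Fourier series of $H$. This yields
$$\begin{aligned}\int_{-1}^1\big\langle(H(p\theta)-H_0+H_2)X,X\big\rangle dy={}&\frac\pi p\sum_{j=1}^{p-1}\sin\theta_j\langle H_2X_j,X_j\rangle\\&+2\sum_{k=4,6,\dots}L_{kp}\big(\langle(H_k-H_2)X,X\rangle\big).\end{aligned}$$
By Lemmas 4.2 and 3.2(b), the last sum is $o(1)p^{-2}\|X\|_\infty^2$. By Lemma 3.2(b), so is the part of the integral outside $\mathcal I_\tau$. Consequently
$$p^2\int_{\mathcal I_\tau}\langle H(p\theta)X,X\rangle\,dy\ge\frac{p^2}2\int_{\mathcal I_\tau}|\zeta|^2dy+c\sum_{j=1}^{p-1}d_j\xi_j^2-o(1)[X]^2\ge c'[X]^2 .$$
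The last inequality uses Lemma 4.1 and $\xi_0=\xi_p=0$.

*Step 3: the remainder.* On the $j$-th cell $\sin\theta\le Cd_j/p$, and $p\theta$ ranges over an interval of length $\pi$. By Lemmas 3.2(c) and 4.1, the integrated cubic Taylor remainder is at most
$$Cp^{-2}\sum_jd_j(X_j^*)^3\le Cp^{-2}[X]^3 .$$
Altogether, whenever $\|X\|_\infty\le1$,
$$p^2\int_{\mathcal I_\tau}\big(\mathcal E(p\theta,X)-\mathcal E(p\theta,0)\big)dy\ge-C\mu[X]+c[X]^2-C[X]^3 .$$
Fix $n_0>0$, independent of all parameters, such that $Cn_0\le c/3$ and such that $[X]\le n_0$ implies $\|X\|_\infty\le1$. Then fix $\mu$ with $C\mu\le cn_0/3$. By (4.1),
$$J(u_{X,\tau})>J(u_{0,\tau})\quad\text{if }[X]=n_0, \tag{4.2}$$
$$J(u_{X,\tau})\ge J(u_{0,\tau})-C\sigma^2h^2p^{-2}\quad\text{if }[X]\le n_0. \tag{4.3}$$

*Step 4: the endpoints.* Let $\bar Q=\frac12\int_{-1}^1Q(bT_p)\,dy$. By Lemma 3.2(d), $\bar Q=\mu/4+o(1)+O(p^{-2})$. We have the exact identity
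$$\sigma^{-2}J(u_{0,\tau})-\bar Q=\frac1{|\mathcal I_\tau|}\int_{[-1,1]\setminus\mathcal I_\tau}\big(\bar Q-Q(bT_p)\big)dy .$$
Using Lemma 3.2(d) again, we obtain
$$p^2\big(\sigma^{-2}J(u_{0,\tau})-\bar Q\big)=-\frac\mu8\sum_{i=1}^2\int_0^{\tau_i}t\cos2t\,dt+o(1)+O(p^{-2}).$$
The main term has its unique minimum on $[\frac12,1]^2$ at the interior point $\tau^*=(\pi/4,\pi/4)$. Since $h^2=o(1)$, (4.3) shows that for large $p$,
$$J(u_{X,\tau})>J(u_{0,\tau^*})\quad\text{if }[X]\le n_0\text{ and }\tau\in\partial[\tfrac12,1]^2. \tag{4.4}$$

*Step 5: the trap.* Let $\mathcal K=\{X\in\mathcal X:[X]\le n_0\}\times[\frac12,1]^2$. By (4.2), (4.4) and compactness, the minimum of $J(u_{X,\tau})$ over $\mathcal K$ is strictly smaller than its minimum over $\partial\mathcal K$.

The map $(X,\tau)\mapsto u_{X,\tau}$ acts between spaces of equal dimension. We claim that its derivative is injective on $\mathcal K$. An element $(\dot X,\dot\tau)$ of the kernel satisfies
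$$B\dot X+l\,(bT_p+BX)'=0,$$
where $l$ is the affine function that describes the displacement of the endpoints of $\mathcal I_\tau$. Taking the $b$-component at $y=\pm1$ gives $l(\pm1)(T_p+h^2\xi)'(\pm1)=0$. But $|T_p'(\pm1)|=p^2$, while $|\xi'|\le p^2$ by Markov's inequality. Thus $l=0$, and so $\dot\tau=0$ and $\dot X=0$.

The image $O$ of the interior of $\mathcal K$ is therefore open and bounded, and $\partial O$ lies in the image of $\partial\mathcal K$. Hence $\inf_OJ<\inf_{\partial O}J$. By Lemma 3.2(d), $J\ge\Delta:=\sigma^2\mu/5$ on $O$ for large $p$, whereas $\min J=J(0)=0$.

Finally, the first sine coefficient of $u_{X,\tau}$ is $T_p(a_\tau(Y))+O(h^2)$. The variance of $T_p(a_\tau(Y))$ tends to $1/2$ uniformly in $\tau$, which proves the last assertion. ∎

**Remark 4.1.**

1. The exact solution is deterministic and lies in every trial space. The failure is therefore not an approximation error.
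2. The example can be made random by translation. The term $f_0(x,u-y\sin x)-y\sin x$ has the solution $u^*=Y\sin x$. It has the translated traps whenever $\sin x\in V_M$.

### 4.2. Hermite chaos

Now let $Y$ be standard normal, with orthonormal Hermite polynomials $\Psi_n$. The preceding example has no direct analogue, as a scaling argument in the spirit of Derrick [4] shows.

**Proposition 4.1.** *Suppose that Assumption 1 holds and that $e_y$ does not depend on $y$. Then every local minimizer of $E$ on $V_M\otimes S_p$ is constant in $y$.*

*Proof.* Let $u$ be a local minimizer and put $q(y)=e_0(u(y))$. The function $\Gamma(a,t)=\mathbb E\,q(a+\sqrt t\,Y)$ solves $\partial_t\Gamma=\frac12\partial_a^2\Gamma$. Since $S_p$ is invariant under affine substitutions, $\Gamma$ has a local minimum at $(0,1)$.

By the strong maximum principle, $\Gamma(\cdot,1)$ is constant near zero. Hence $\mathbb E\{q(Y)\Psi_n(Y)\}=\partial_a^n\Gamma(0,1)/\sqrt{n!}=0$ for $n\ge1$, and $q$ is constant. Since $e_0$ is coercive, the polynomial $u$ is bounded and thus constant. ∎

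We shall break this symmetry by a small random modulation. Fix $f_0$, $e$ and $N$ as above, and let $b$ be given by Lemma 3.2 with $U=V$. Constants may now depend on these objects.

**Lemma 4.3.** *For small $\vartheta>0$, let $k_\vartheta(t)=1-\vartheta\cos2t$. There are $b_\vartheta\in V$, converging to $b$ as $\vartheta\to0$ and bounded in every $C^j(\bar D)$, such that*
$$R^\vartheta(t)=k_\vartheta(t)\nabla e(b_\vartheta\cos t),\qquad H^\vartheta(t)=k_\vartheta(t)\nabla^2e(b_\vartheta\cos t)$$
*have the following properties. The function $R^\vartheta$ contains only harmonics of order at least three, and $H^\vartheta$ contains only even harmonics. Moreover, $H^\vartheta(t)\le k_\vartheta(t)I$ and $H_0^\vartheta\pm H_2^\vartheta\ge c\vartheta I$.*

*Proof.* The implicit function theorem gives a critical point $b_\vartheta$ of $\operatorname{av}(k_\vartheta e(b\cos t))$ near $b$. Its Euler–Lagrange equation is a second order ordinary differential equation with smooth bounded right side, which gives the $C^j$ bounds.

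The claims on harmonics follow from parity and criticality. The upper bound holds because $\partial_uf_0\le0$ on the range of the pattern. The operator $H_0^\vartheta+H_2^\vartheta$ is twice the Hessian of the averaged energy, so it is uniformly coercive.

By Lemma 3.2(b) and continuity, $A_\vartheta=H_0^\vartheta-H_2^\vartheta$ is uniformly coercive on $Z$. Integration by parts and criticality give
$$A_\vartheta b_\vartheta=2\operatorname{av}\big(k_\vartheta'\sin t\,\nabla e(b_\vartheta\cos t)\big)=O(\vartheta),$$
$$\langle A_\vartheta b_\vartheta,b_\vartheta\rangle=2\operatorname{av}\big(k_\vartheta''\,e(b_\vartheta\cos t)\big)=8\vartheta\operatorname{av}\big(\cos2t\;e(b_\vartheta\cos t)\big)\ge c\vartheta .$$
The last step uses Lemma 3.2(d). For $v=ab_\vartheta+z$ with $z\in Z$, it follows that
$$\langle A_\vartheta v,v\rangle\ge c\vartheta a^2-C\vartheta|a|\|z\|+c\|z\|^2\ge c'\vartheta\|v\|^2 .\qquad∎$$

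We write $O(p^{-\infty})$ for a quantity that is $O(p^{-n})$ for every $n$, and $\|\cdot\|_\rho$ for the norm of $L^2_\rho(V)$. The spectrum of a function is the support of its Fourier transform.

**Lemma 4.4.** *Let $\omega=\frac23\sqrt p$. Let $a(y)$ be a smooth function whose derivatives of every order, including order zero, are bounded independently of $p$.*

*(a) If $v\in V\otimes S_p$, then $av\sqrt\rho$ is within $O(p^{-\infty})\|v\|_\rho$, in $L^2(\mathbb R;V)$, of a function with spectrum in $(-2\omega,2\omega)$.*

*(b) If $a$ is supported in a fixed interval, then $a$ and $a\cos\omega y$ are within $O(p^{-\infty})$, in $L^2_\rho$, of polynomials of degree at most $p/2$. This also holds for $V$-valued $a$.*

*Proof.* (a) We have
$$(\Psi_n\sqrt\rho)'=\tfrac12\big(\sqrt n\,\Psi_{n-1}-\sqrt{n+1}\,\Psi_{n+1}\big)\sqrt\rho .$$
So the $n$-th derivative of $v\sqrt\rho$ has $L^2$ norm at most $(p+n)^{n/2}\|v\|_\rho$. Take $n=\lfloor p/5\rfloor$. The part of $v\sqrt\rho$ at frequencies above $1.2\sqrt p$ then has norm at most $(5/6)^{n/2}\|v\|_\rho$.

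By convolution with a suitable Schwartz kernel, $a$ is uniformly within $O(p^{-\infty})$ of a function with spectrum in $[-0.1\sqrt p,0.1\sqrt p]$. The claim follows from $1.3\sqrt p<2\omega$.

(b) The squared moduli of the Hermite coefficients of $e^{i\xi y}$ form the Poisson distribution with mean $\xi^2$. For $|\xi|\le0.7\sqrt p$, its mass above $p/2$ is exponentially small in $p$. The Fourier transforms of $a$ and $a\cos\omega y$ have bounded $L^1$ norm, and $L^1$ mass $O(p^{-\infty})$ outside this range. Fourier inversion proves (b). ∎

Consider triples $(\kappa,r,m)$ of smooth functions with bounded derivatives of all orders, including order zero. Here $\frac12<\inf\kappa\le\sup\kappa<2$, $r(y)\ge0$, $r\ge1$ on $[-1,1]$, and $m(x,y)$ vanishes for $x\in\partial D$. A triple defines the energy
$$e_y(u)=\kappa(y)\Big[\tfrac12\|u-m(y)\|^2+r(y)^2N\Big(\frac{u-m(y)}{r(y)}\Big)\Big], \tag{4.5}$$
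where the last term is zero if $r(y)=0$. For $r>0$, this is the energy of (2.1), up to a term independent of $u$, with
$$f(x,u,y)=\kappa(y)\Big[\partial_x^2m+r\,f_0\Big(x,\frac{u-m}r\Big)\Big]. \tag{4.6}$$
By Lemma 3.1 and scaling, Assumption 2 holds with $u^*=m$ and with constants independent of the triple. The Lipschitz constant of $\nabla e_y$ is also independent of the triple.

**Lemma 4.5.** *There is $\Delta>0$ with the following property. Let $(\kappa,r,m)$ be a triple in which $r$ and $m$ have compact support, and let $j\ge1$. For all large $p$ there is another such triple $(\tilde\kappa,\tilde r,\tilde m)$ for which:*

1. *$\tilde r\ge r$, and $\tilde r>0$ on $[-j,j]$;*
2. *the $C^j$ distance between the two triples tends to zero as $p\to\infty$;*
3. *the new energy has a trap of height $2\Delta$ in $V\otimes S_{p'}$ for every $p/2\le p'\le p$.*

*Proof.* Choose $L>j$ with $\operatorname{supp}r\subset(-L,L)$. Set
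$$\omega=\tfrac23\sqrt p,\qquad\vartheta=p^{-j},\qquad\lambda=\vartheta^2p^{-3},\qquad\nu=\lambda^{j+1},\qquad\tau=\nu\vartheta/p .$$
Take smooth cutoffs $\chi_0,\chi_1$ with values in $[0,1]$. The first is fixed, has compact support and equals one on $[-L-1,L+1]$. The second equals one on $[-L,L]$, vanishes for $|y|\ge L+\lambda$, and has $i$-th derivative $O(\lambda^{-i})$. Define
$$\tilde\kappa=\kappa\,k_\vartheta(\omega y),\qquad\tilde r=r+\nu\chi_1,\qquad\tilde m=m-\nu(\chi_0-\chi_1)\nabla N(b_\vartheta\cos\omega y).$$
The function $\nabla N(u)=(-\partial_x^2)^{-1}f_0(x,u)$ is smooth in $x$ whenever $u$ is. The changes have $C^j$ norms $O(\vartheta\omega^j)$ and $O(\nu\lambda^{-j})$, so the first two claims hold.

Let $\tilde e_y$ and $\tilde E$ be the new energies, and put
$$r^0=r+\nu\chi_0,\qquad u^0=m+r^0b_\vartheta\cos\omega y .$$
There are three regions.

* For $|y|\le L$, the gradient and Hessian of $\tilde e_y$ at $u^0$ are $\kappa r^0R^\vartheta(\omega y)$ and $\kappa H^\vartheta(\omega y)$. The third derivative is everywhere $O(1/\nu)$.
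* For $|y|\ge L+\lambda$, the energy is quadratic. By the choice of $\tilde m$, its gradient at $u^0$ is again $\kappa r^0R^\vartheta(\omega y)$. Its Hessian is $\tilde\kappa I\ge\kappa H^\vartheta(\omega y)$.
* In between, both the gradient at $u^0$ and $\kappa r^0R^\vartheta(\omega y)$ are $O(\nu)$, and the gradient is uniformly Lipschitz.

Thus, for all $y$ and all $v\in V$,
$$\begin{aligned}\tilde e_y(u^0+v)-\tilde e_y(u^0)\ge{}&\kappa r^0\langle R^\vartheta(\omega y),v\rangle+\tfrac12\kappa\langle H^\vartheta(\omega y)v,v\rangle\\&-C\nu^{-1}\|v\|^3\mathbf 1_{|y|\le L}-C(\nu\|v\|+\|v\|^2)\mathbf 1_{L<|y|<L+\lambda}.\end{aligned} \tag{4.7}$$
We integrate this against $\rho$, for $v\in V\otimes S_p$ with $\|v\|_\rho=\tau$.

The function $\kappa r^0\sqrt\rho$ is within $O(p^{-\infty})$, in $L^2$, of one with spectrum in $[-\omega,\omega]$. Multiplication of the latter by $R^\vartheta(\omega y)$ moves its spectrum into $\{|\xi|\ge2\omega\}$. By Lemma 4.4(a), the linear term in (4.7) therefore integrates to $O(p^{-\infty})$.

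For the quadratic term, let $\tilde v$ have spectrum in $(-2\omega,2\omega)$, and let $\hat v$ be its unitary Fourier transform. Only $H_0^\vartheta$ and $H_2^\vartheta$ contribute. With $v_\pm(\xi)=\hat v(\xi)\pm\hat v(\xi-2\omega)$, we get
$$\int_{\mathbb R}\langle H^\vartheta(\omega y)\tilde v,\tilde v\rangle\,dy=\frac12\sum_\pm\int_0^{2\omega}\big\langle(H_0^\vartheta\pm H_2^\vartheta)v_\pm,v_\pm\big\rangle d\xi\ge c\vartheta\|\tilde v\|_{L^2}^2 .$$
Lemma 4.4(a), with $a=\sqrt\kappa$, now shows that the quadratic term integrates to at least $c\vartheta\tau^2-O(p^{-\infty})$.

Cramér's inequality $|\Psi_n(y)|\le Ce^{y^2/4}$ gives $\|v(y)\|\le C\sqrt p\,\tau$ for $|y|\le L+1$. The remaining terms in (4.7) thus contribute at most
$$C\big(\nu^{-1}\sqrt p\,\tau^3+\lambda\nu\sqrt p\,\tau+\lambda p\tau^2\big)\le Cp^{-1/2}\vartheta\tau^2 .$$
Since $\vartheta\tau^2$ is a fixed power of $p$, we conclude that $\tilde E(u^0+v)\ge\tilde E(u^0)+c\vartheta\tau^2$ for large $p$, with a smaller $c>0$.

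By Lemma 4.4(b), there is a polynomial $u^1$ of degree at most $p/2$ with $\|u^1-u^0\|_\rho=O(p^{-\infty})$. The energy $\tilde E$ is Lipschitz on bounded sets, uniformly in $p$. Hence the open ball $O$ of radius $\tau$ about $u^1$ in $V\otimes S_{p'}$ satisfies $\tilde E(u^1)<\inf_{\partial O}\tilde E$.

On $[-1,1]$ we have $u^0-\tilde m=r^0b_\vartheta\cos\omega y$ with $r^0\ge1$. By Assumption 2, $\tilde E\ge3\Delta$ on $O$ for large $p$, where $\Delta>0$ depends only on $e$ and $b$. On the other hand, the infimum of $\tilde E$ over $V\otimes S_{p'}$ tends to zero, since $\tilde m\to m$ and $m$ can be approximated by polynomials. So $O$ is a trap of height $2\Delta$. ∎

**Theorem 4.2.** *Let $Y$ be standard normal and let $\varepsilon>0$. There are smooth functions $\kappa(y)$ and $f(x,u,y)$ satisfying Assumptions 1 and 2, with $|\kappa-1|\le\varepsilon$ and $\partial_uf\ge-(1+\varepsilon)\kappa_{\min}$. All derivatives of $\kappa$ and of $u^*$ are bounded, and the following holds.*

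*There are $\Delta>0$, integers $p_j\to\infty$ and integers $M_j$ such that $V_M\otimes S_p$ contains a trap of height $\Delta$ whenever $p_j/2\le p\le p_j$ and $M\ge M_j$.*

*Proof.* Choose $f_0$ with $\partial_uf_0\ge-1-\varepsilon/2$. Start from $\kappa=1$, $m=0$ and a compactly supported $r$, and apply Lemma 4.5 successively for $j=1,2,\dots$.

The map $(r,v)\mapsto r^2N(v/r)$ is continuous at $r=0$, and its derivative is bounded by $C(r+\|v\|)$. Therefore the energy depends continuously on the triple, uniformly on bounded subsets of $L^2_\rho(V)$. Each trap of height $2\Delta$ thus remains a trap of height $3\Delta/2$ under all sufficiently small uniform changes of the triple.

We choose $p_j$ so large that the $j$-th change is at most $2^{-j}$ in $C^j$. We also require it to be at most $2^{-j}$ times the tolerance of each of the finitely many earlier traps. The triples then converge with all derivatives, and the limit has all these traps.

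In the limit $r>0$ everywhere, so (4.6) defines a smooth $f$ satisfying Assumption 1. We have $\partial_uf\ge-(1+\varepsilon/2)\kappa_{\max}$. Keeping the total change of $\kappa$ small enough gives the stated bounds on $\kappa$ and $\partial_uf$.

Finally, let $O$ be one of the traps. The relative boundary of $O\cap(V_M\otimes S_p)$ lies in $\partial O$. As $M\to\infty$, the infima of $E$ over this intersection and over $V_M\otimes S_p$ converge to those over $O$ and $V\otimes S_p$. For large $M$ the intersection is therefore a trap of height $\Delta$. ∎

**Remark 4.2.** The degrees in Theorem 4.2 have upper density at least $1/2$. The higher derivatives of $f$ need not stay bounded as $|y|\to\infty$. We do not know whether one Gaussian problem satisfying Assumptions 1 and 2 can have traps of fixed height for all large degrees.

## 5. Stochastic gradient descent in a trap

We consider the iteration
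$$c_{n+1}=c_n-\eta_nP_n\hat g_n, \tag{5.1}$$
with deterministic $\eta_n\ge0$ and symmetric positive semidefinite preconditioners $P_n$. We assume that $\hat g_n$ has mean $\nabla J(c_n)$, conditionally on the past and on $P_n$. The proof below is a standard stopping argument; compare [9].

**Theorem 5.1.** *Let Assumption 1 hold and let $O$ be a trap of height $\Delta$ in $V_M\otimes S_p$. Suppose that $\mathbb E\{|P_n\hat g_n|^2\mid\text{past}\}\le K$ whenever $c_n\in O$. Then there are a nonempty open set $O'\subset O$ and a constant $C$, depending only on $J$ and $O$, such that for every $c_1\in O'$,*
$$\mathbb P\big(J(c_n)\ge\min J+\Delta\ \text{ for all }n\big)\ge1-CK\sum_{n\ge1}\eta_n^2 .$$

*Proof.* Choose $\inf_OJ<a_1<a_2<\inf_{\partial O}J$. Let $\Theta$ be smooth and nondecreasing, equal to zero below $a_1$ and to one above $a_2$. Define $\mathcal V=\Theta(J)$ on $O$ and $\mathcal V=1$ elsewhere.

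Since $\mathcal V=1$ near $\partial O$, its gradient is globally Lipschitz. On $O$ the gradient is a nonnegative multiple of $\nabla J$. Because $P_n$ is positive semidefinite, for $c_n\in O$ we have
$$\mathbb E\{\mathcal V(c_{n+1})\mid\text{past}\}\le\mathcal V(c_n)+CK\eta_n^2 .$$
Take $O'=O\cap\{J<a_1\}$, so that $\mathcal V(c_1)=0$. Sum the inequality up to the first exit from $O$, at which time $\mathcal V=1$. The probability of ever leaving $O$ is then at most $CK\sum\eta_n^2$. ∎

**Remark 5.1.**

1. For the learning rate $\eta_n=\beta/(\gamma+n)$ of [14], we have $\sum\eta_n^2\le\beta^2/\gamma$. The trapping probability thus tends to one as $\gamma\to\infty$. In particular, Proposition 2.1 fails for the examples of Theorems 4.1 and 4.2.
2. The theorem covers plain SGD, mini-batches and unbiased control variates with bounded variance on $O$.
3. It also covers the inverse block diagonal of the linear part of the Hessian used in [14], if this is estimated from an independent batch of $N_h\ge5$ samples. Indeed, orthogonal polynomials have simple zeros, so $\mathbb P(\|P_n\|>t)\le Ct^{-N_h/2}$. Indefinite Hessian estimates are not covered.
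4. A trap contains a critical point of $J$ with positive excess energy. So the projected PL inequality of [6] does not follow from the PL inequality for $E$, even when the trial space is linear and contains the minimizer.

## Summary and Conclusion

We have determined how far the monotonicity hypothesis behind SGD for PC expansions can be weakened in the one-dimensional model problem. The $O(1/n)$ rate holds whenever $\inf\partial_uf>-\kappa_{\min}$. Arbitrarily little below this threshold, polynomial truncation can create local minimizers with a fixed excess energy, although every realization is uniquely solvable and satisfies a global PL inequality. These minimizers occur for all large degrees in Legendre chaos, and for infinitely many degrees in Hermite chaos.

Our results rule out guarantees that hold from every starting point. They do not show that a typical initialization enters a trap, and the traps we construct shrink as the degree grows. It remains open whether starting at low degree and raising the degree gradually always avoids them.
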